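# Global Convergence of the Quasi-Natural Gradient Method Without a Bound on the Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-natural gradient (QNG) method of He, Zheng, Zhou, and Chen preconditions stochastic gradients by a Fisher approximation with memory $l$. Its known global convergence theorem requires the Fisher information to stay bounded along the iterates. We show that for classification this hypothesis can be deleted. For general models we replace it by a condition that allows arbitrarily fast growth: large score vectors must not concentrate near a subspace of dimension $l+1$, or of dimension $l$ if the step sizes are nonincreasing. Both dimensions are optimal for every $l$. If either is lowered by one, QNG can fail with probability 1 on a least squares problem with a convex objective. We also obtain convergence rates whose constants are independent of the size of the Fisher, or linear in it.

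**Key words.** natural gradient, limited-memory method, nonconvex stochastic optimization, almost sure convergence, Fisher information matrix

**AMS subject classifications.** 90C15, 90C26, 90C53, 62L20

## 1. Introduction

Fitting a supervised model to samples $(x_1,z_1),\dots,(x_N,z_N)$ leads to the problem

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta)+R(\theta),\qquad \ell_i(\theta)=-\log p_\theta(z_i|x_i),\tag{1.1}$$

where the log-likelihood $\log p_\theta(z|x)$ and the regularizer $R$ are continuously differentiable in $\theta$. Two cases are of particular interest. In *classification*, $p_\theta(\cdot|x)$ is a probability mass function on a finite or countable set of labels. In *least squares*, it is the Gaussian density with mean $h(\theta,x)$ and covariance $I/2$, so that $\ell_i=\|z_i-h(\theta,x_i)\|^2$ up to an additive constant.

Amari's natural gradient method [1] multiplies the gradient by the inverse of the Fisher information matrix

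$$B(\theta)=\frac1N\sum_{i=1}^N\mathbb E_{z\sim p_\theta(\cdot|x_i)}\left[\nabla\log p_\theta(z|x_i)\nabla\log p_\theta(z|x_i)^T\right].\tag{1.2}$$

The QNG method of He, Zheng, Zhou, and Chen [6] makes this affordable for large $n$. It samples one score vector $v_t$ per iteration and stores only $l$ vectors. Their main result [6, Theorem 3.3] states that $\nabla F(\theta_t)\to0$ with probability 1. Besides the usual hypotheses for stochastic gradient descent (SGD), it assumes

$$\mathbb E_t\|v_t\|^2\le M_v^2\quad\text{for all }t.\tag{1.3}$$

This is Assumption 4 of [6], and it amounts to a bound on the trace of $B(\theta_t)$. Its purpose is to keep the preconditioner from becoming nearly singular. General theorems on preconditioned SGD [9, 11, 13] also rely on lower bounds for the smallest eigenvalue of the preconditioner.

We show that QNG does not need such bounds. Each preconditioner can suppress only $l$ directions, and convergence follows if no direction stays suppressed. Our results are the following.

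- For classification, with any standard smooth regularizer or none, (1.3) can be deleted (Corollary 3.5).
- For arbitrary models, (1.3) can be replaced by a condition on how the large scores are spread over directions (Theorem 3.4). For least squares it suffices that
$$\sup_t\frac{\lambda_1[B(\theta_t)]}{1+\lambda_{l+2}[B(\theta_t)]}<\infty,$$
and $l+2$ can be replaced by $l+1$ for nonincreasing step sizes (Corollary 3.6). This covers problems on which the smallest eigenvalues of the preconditioners are summable.
- Neither index can be lowered (Theorem 4.2). Nor can (1.3) be replaced by a growth bound alone, however slow (Proposition 4.3).
- The constant in the $O(1/t)$ rate of [6, Theorem 3.4], of order $M_v^{2l}$, can be reduced to order $M_v^2$ (Theorem 3.7).

Section 2 recalls the algorithm. Section 3 proves the convergence results, and section 4 shows that they are sharp. Section 5 discusses earlier work, and section 6 concludes.

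**Notation.** Norms are Euclidean or spectral, and $\Pi_U$ is the orthogonal projector onto a subspace $U$. The eigenvalues of a positive semidefinite matrix are $\lambda_1[\cdot]\ge\lambda_2[\cdot]\ge\cdots$, with $\lambda_i=0$ for $i>n$. The $\sigma$-field $\mathcal F_t$ contains everything sampled before iteration $t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$.

## 2. Algorithm definition

We study Algorithm 2.2 of [6] without modification. Fix a starting point $\theta_1$, a memory $l\ge1$, a decay rate $c_v\in(0,1)$, and deterministic step sizes $\eta_t\ge0$. Put $\alpha=\sqrt{1-c_v}$, $s_f=\alpha^{2l}$, and $\tau_t=\min\{t-1,l\}$.

Iteration $t$ draws a uniformly random subset $\mathcal S_t\subset\{1,\dots,N\}$ of size $b$, and then independent outputs $\hat z_i\sim p_{\theta_t}(\cdot|x_i)$ for $i\in\mathcal S_t$. It forms

$$g_t=\frac1b\sum_{i\in\mathcal S_t}\nabla\ell_i(\theta_t)+\nabla R(\theta_t),\qquad v_t=\frac1{\sqrt b}\sum_{i\in\mathcal S_t}\nabla\log p_{\theta_t}(\hat z_i|x_i).\tag{2.1}$$

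With $K_j=(\alpha^2I+c_vq_jq_j^T)^{1/2}$ and $\tilde A_t=K_{t-\tau_t}\cdots K_{t-1}$, the update is

$$\theta_{t+1}=\theta_t-\eta_t\tilde A_t^{-T}\tilde A_t^{-1}g_t,\qquad q_t=\tilde A_t^{-1}v_t.\tag{2.2}$$

To remove the scalar factors, define

$$\gamma_t=\eta_t\alpha^{-2\tau_t},\qquad \kappa_t=c_v\alpha^{-2\tau_t-2},\qquad u_t=\sqrt{\kappa_t}\,v_t,\qquad d_t=\sqrt{c_v}\,q_t/\alpha,$$

and set $d_j=0$ for $j\le0$. Then $\gamma_t\le\eta_t/s_f$ and $\kappa_t\le\kappa:=c_v/((1-c_v)s_f)$, with equality for $t>l$. Let

$$D_j=(I+d_jd_j^T)^{-1/2},\qquad H_{j,s}=D_{j-1}\cdots D_s,\qquad H_t=H_{t,t-l},\qquad P_t=H_t^TH_t,$$

where $H_{s,s}=I$. Since $D_j=\alpha K_j^{-1}$ for $j\ge1$, the iteration (2.2) becomes

$$\theta_{t+1}=\theta_t-\gamma_tP_tg_t,\qquad d_t=H_tu_t.\tag{2.3}$$

The matrices $H_t$, $P_t$ and the subspace $W_t=\operatorname{span}\{d_{t-l},\dots,d_{t-1}\}$ are $\mathcal F_t$-measurable. We abbreviate $\nabla_t=\nabla F(\theta_t)=\mathbb E_t[g_t]$.

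## 3. Convergence

We begin with two algebraic properties of the preconditioner.

**Lemma 3.1.**

(a) *Let $U\supset W_t$ be a subspace. Then $H_t$ and $H_t^T$ map $U$ into itself and act as the identity on $U^\perp$. Moreover, $\Pi_{W_t^\perp}\preceq P_t\preceq I$ and*

$$\frac{\|\Pi_Ud_t\|^2}{1+\|d_t\|^2}\le\frac{\|\Pi_Uu_t\|^2}{1+\|u_t\|^2}.\tag{3.1}$$

(b) *For every $s\ge1$,*

$$P_{s+l}^{-1}=I+\sum_{j=s}^{s+l-1}H_{s,j-l}\,u_ju_j^T\,H_{s,j-l}^T,\tag{3.2}$$

*where each $H_{s,j-l}$ is invertible, $\mathcal F_s$-measurable, and of norm at most 1.*

*Proof.* See Appendix A. ∎

In view of (3.1), we introduce the normalized Fisher and the sum of its $k$ leading eigenvalues,

$$G_t=\mathbb E_t\left[\frac{u_tu_t^T}{1+\|u_t\|^2}\right],\qquad \rho_t(k)=\sum_{i=1}^k\lambda_i[G_t].$$

These exist without any moment assumption, and $\rho_t(k)\le\operatorname{tr}G_t<1$. By Ky Fan's maximum principle, every $\mathcal F_t$-measurable subspace $U$ of dimension at most $k$ satisfies

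$$\mathbb E_t\left[\frac{\|\Pi_Uu_t\|^2}{1+\|u_t\|^2}\right]=\operatorname{tr}(\Pi_UG_t)\le\rho_t(k),\tag{3.3}$$

with equality for a leading eigenspace. Thus $\rho_t(k)$ is close to 1 only if the score is, with high probability, both very large and nearly parallel to one $k$-dimensional subspace.

The next lemma is the key step. It bounds the preconditioner from below after averaging over the last $l$ scores.

**Lemma 3.2.** *Let $s\ge1$, $r\in(0,1)$, and $\pi_s(k)=\mathbb P_s[\max_{s\le j<s+l}\rho_j(k)>r]$. Then*

$$\mathbb E_s[P_{s+l}]\succeq\left((1-r)^l-\pi_s(l+1)\right)I,\tag{3.4a}$$

$$\mathbb E_s[P_s+\dots+P_{s+l}]\succeq\left((1-\sqrt r)^l-\pi_s(l)\right)I.\tag{3.4b}$$

*Proof.* See Appendix B. ∎

Our standing assumptions concern only the objective, the gradient noise, and the step sizes.

*Assumption 1.* $F\ge F_{min}$, and $\nabla F$ is $L$-Lipschitz. We write $\Delta_t=F(\theta_t)-F_{min}$.

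*Assumption 2.* There are constants $M_g,M_F\ge0$ such that $\mathbb E_t\|g_t\|^2\le M_g^2+M_F\Delta_t$ for all $t$.

*Assumption 3.* The step sizes are positive, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.

With $M_F=0$ these are the first three assumptions of [6]. The extra term in Assumption 2 is borrowed from [7, 9].

**Lemma 3.3.** *Suppose that Assumptions 1 and 2 hold and $\Gamma=\sum_t\gamma_t^2<\infty$. Put $M^2=(M_g^2+M_F\Delta_1)e^{LM_F\Gamma/2}$. Then $\mathbb E\|g_t\|^2\le M^2$ for all $t$, and*

$$\mathbb E_t[\Delta_{t+1}]\le\Delta_t-\gamma_t\nabla_t^TP_t\nabla_t+\tfrac L2\gamma_t^2\,\mathbb E_t\|g_t\|^2,\tag{3.5}$$

$$\sum_t\gamma_t\mathbb E[\nabla_t^TP_t\nabla_t]\le\Delta_1+\tfrac L2M^2\Gamma,\tag{3.6}$$

$$\mathbb E\|\nabla_j-\nabla_s\|^2\le\beta_s:=lL^2M^2\sum_{i=s}^{s+l-1}\gamma_i^2\qquad(s\le j\le s+l).\tag{3.7}$$

*In particular, $\sum_s\beta_s\le l^2L^2M^2\Gamma$.*

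*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 3.4.** *Suppose that Assumptions 1–3 hold. Let $k=l+1$, or let $k=l$ if $\{\eta_t\}$ is nonincreasing. Then $F(\theta_t)$ converges with probability 1. Moreover, almost surely on the event*

$$\mathcal A_k=\left\{\sup\nolimits_t\rho_t(k)<1\right\},$$

*we have*

$$\sum_{t=1}^\infty\eta_t\|\nabla F(\theta_t)\|^2<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\|\nabla F(\theta_t)\|=0.\tag{3.8}$$

*Proof.* By the Robbins–Siegmund theorem [12], a nonnegative adapted sequence with $\mathbb E_t[X_{t+1}]\le X_t+Z_t$ converges almost surely if the $Z_t$ are nonnegative, adapted, and almost surely summable. By Lemma 3.3 this applies to (3.5), so $\Delta_t$ converges. Assumption 1 implies $\|\nabla_t\|^2\le2L\Delta_t$. Hence $\sup_t\|\nabla_t\|<\infty$ almost surely.

Fix an integer $J\ge2$ and put $r=1-1/J$. Let $\zeta$ be the first $t$ with $\rho_t(k)>r$ or $\|\nabla_t\|>J$. This is a stopping time. Up to a null set, $\mathcal A_k$ is the union over $J$ of the events $\{\zeta=\infty\}$.

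If $k=l+1$, put $\mathcal I_s=\{s+l\}$ and $\delta=(1-r)^l$. If $k=l$, put $\mathcal I_s=\{s,\dots,s+l\}$ and $\delta=(1-\sqrt r)^l$. In both cases $\gamma_{s+l}\le\gamma_j$ for $s>l$ and $j\in\mathcal I_s$.

Evaluate the corresponding inequality of Lemma 3.2 at the $\mathcal F_s$-measurable vector $\mathbf 1_{\{\zeta>s\}}\nabla_s$, whose norm is at most $J$. On $\{\zeta>s\}$, the event defining $\pi_s(k)$ forces $\zeta<s+l$. Therefore, for $s>l$,

$$\delta\gamma_{s+l}\,\mathbb E\left[\mathbf 1_{\{\zeta>s\}}\|\nabla_s\|^2\right]\le\sum_{j\in\mathcal I_s}\gamma_j\mathbb E[\nabla_s^TP_j\nabla_s]+\gamma_{s+l}J^2\,\mathbb P[s<\zeta<s+l].\tag{3.9}$$

Since $0\preceq P_j\preceq I$, (3.7) gives

$$\mathbb E[\nabla_s^TP_j\nabla_s]\le2\mathbb E[\nabla_j^TP_j\nabla_j]+2\beta_s.$$

Each $j$ belongs to at most $l+1$ sets $\mathcal I_s$, the $\gamma_j$ are bounded, and $\sum_s\mathbb P[s<\zeta<s+l]\le l$. By Lemma 3.3, the right-hand side of (3.9) is therefore summable in $s$. Thus $\sum_s\gamma_{s+l}\|\nabla_s\|^2<\infty$ almost surely on $\{\zeta=\infty\}$. Also, $\sum_s\|\nabla_{s+l}-\nabla_s\|^2<\infty$ almost surely by (3.7). Combining these facts and taking the union over $J$ proves the first claim in (3.8).

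The second claim follows by the classical crossing argument [2]. The series $\sum_t\gamma_tP_t(g_t-\nabla_t)$ is a martingale with second moments at most $M^2\Gamma$, so it converges almost surely. Fix a sample path on which it converges and $\sum_t\gamma_t\|\nabla_t\|^2<\infty$. Then $\liminf_t\|\nabla_t\|=0$.

Suppose that $\limsup_t\|\nabla_t\|>2\epsilon>0$. There are then arbitrarily large $i<j$ with $\|\nabla_i\|>2\epsilon$, $\|\nabla_j\|<\epsilon$, and $\|\nabla_t\|\ge\epsilon$ for $i\le t<j$. For these indices,

$$\frac\epsilon L\le\|\theta_j-\theta_i\|\le\frac1\epsilon\sum_{t=i}^{j-1}\gamma_t\|\nabla_t\|^2+\left\|\sum_{t=i}^{j-1}\gamma_tP_t(g_t-\nabla_t)\right\|.$$

The right-hand side tends to zero as $i\to\infty$, a contradiction. ∎

Under (1.3), Jensen's inequality gives $\operatorname{tr}G_t\le\kappa M_v^2/(1+\kappa M_v^2)$. Hence Theorem 3.4 contains [6, Theorem 3.3]. For classification, the event $\mathcal A_k$ has probability 1 automatically.

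**Corollary 3.5.** *Consider a classification problem in which $R$ is bounded below and $\nabla R$ is bounded on each sublevel set of $R$. Under Assumptions 1–3 alone, (3.8) holds with probability 1.*

The condition on $R$ holds for $R=0$, for every lower bounded $R$ with Lipschitz gradient, and for every coercive $R$.

*Proof.* Put $\bar F_t=1+F(\theta_t)-\inf R$ and $\bar M_t^2=1+M_g^2+M_F\Delta_t$. Since $\ell_i\ge0$, we have $R(\theta_t)\le F(\theta_t)$. As $F(\theta_t)$ converges, the sequences $\bar F_t$, $\bar M_t$, and $\|\nabla R(\theta_t)\|$ are almost surely bounded.

By Markov's inequality, with $\mathbb P_t$-probability at least $1/3$ the minibatch satisfies both

$$\sum_{i\in\mathcal S_t}\ell_i(\theta_t)\le3b\bar F_t\qquad\text{and}\qquad\|g_t\|^2\le3\bar M_t^2.$$

Given such a minibatch, all the sampled labels equal the observed ones with probability

$$\prod_{i\in\mathcal S_t}p_{\theta_t}(z_i|x_i)\ge e^{-3b\bar F_t}.$$

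When they do, (2.1) gives $v_t=-\sqrt b\,(g_t-\nabla R(\theta_t))$. Consequently,

$$1-\operatorname{tr}G_t=\mathbb E_t\left[\frac1{1+\|u_t\|^2}\right]\ge\frac{e^{-3b\bar F_t}/3}{1+\kappa b\left(\sqrt3\,\bar M_t+\|\nabla R(\theta_t)\|\right)^2}.$$

The right-hand side is almost surely bounded away from zero, so $\mathbb P[\mathcal A_{l+1}]=1$. ∎

Assumptions 1–3 do not imply (1.3) in this setting. For example, take $n=N=1$, $R=0$, and five labels. Give the observed label probability $1/(1+e^{-\theta})$, and split the remaining mass in the proportions $(2\pm\sin e^\theta)/8$ and $(2\pm\cos e^\theta)/8$. Then $F(\theta)=\log(1+e^{-\theta})$ and $B(\theta)\ge e^{2\theta}/(32(1+e^\theta))$. Corollary 3.5 gives $\theta_t\to\infty$, so $B(\theta_t)\to\infty$.

For least squares, a sufficient condition can be read off the spectrum of the Fisher.

**Corollary 3.6.** *Consider a least squares problem satisfying Assumptions 1–3, and let $k$ be as in Theorem 3.4. Then (3.8) holds almost surely on the event*

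$$\sup_t\frac{\lambda_1[B(\theta_t)]}{1+\lambda_{k+1}[B(\theta_t)]}<\infty.\tag{3.10}$$

*Proof.* Write $B=B(\theta_t)$. Given $\mathcal F_t$ and $\mathcal S_t$, the vector $v_t$ is a centered Gaussian whose covariance $B_{\mathcal S}$ is the minibatch analogue of (1.2). We have $\mathbb E_t[B_{\mathcal S}]=B$ and $B_{\mathcal S}\preceq(N/b)B$. Hence

$$\mathbb E_t\|v_t\|^4\le3\,\mathbb E_t[(\operatorname{tr}B_{\mathcal S})^2]\le3(N/b)(\operatorname{tr}B)^2.$$

Let $U$ attain equality in (3.3), and put $X=1+\|\Pi_{U^\perp}u_t\|^2$ and $Y=1+\|u_t\|^2$. Then $X\le Y$ and

$$\mathbb E_t[X]\ge1+\kappa_t\lambda_{k+1}[B],\qquad \mathbb E_t[Y^2]\le3(N/b)(1+\kappa_t\operatorname{tr}B)^2.$$

The Cauchy–Schwarz inequality yields

$$1-\rho_t(k)=\mathbb E_t[X/Y]\ge\frac{(\mathbb E_t[X])^2}{\mathbb E_t[XY]}\ge\frac b{3N}\left(\frac{1+\kappa_t\lambda_{k+1}[B]}{1+\kappa_tn\lambda_1[B]}\right)^2.$$

Since $\kappa_t$ takes finitely many positive values, (3.10) implies $\mathcal A_k$. ∎

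Deterministic versions of our conditions give rates in expectation.

**Theorem 3.7.** *Suppose that Assumptions 1 and 2 hold and $\Gamma<\infty$. Suppose also that one of the following holds almost surely for all $t$, and define $C$ accordingly:*

- *$\rho_t(l+1)\le r$ for a constant $r\in(0,1)$, and $C=s_f(1-r)^{-l}$;*
- *$\mathbb E_t[v_tv_t^T]\preceq\Lambda I$ for a constant $\Lambda$, and $C=s_f+l\Lambda c_v/(1-c_v)$.*

*Then*

$$\sum_{t>l}\eta_t\mathbb E\|\nabla F(\theta_t)\|^2\le C\left(2\Delta_1+LM^2\Gamma+8l^2L^2M^2\Gamma\sup\nolimits_t\gamma_t\right).\tag{3.11}$$

*If in addition $\|\nabla F\|^2\ge2\mu(F-F_{min})$ for some $\mu>0$ and $t\eta_t\to\eta\in(C/(2\mu),\infty)$, then*

$$\limsup_{t\to\infty}\,t\,\mathbb E[F(\theta_t)-F_{min}]\le\frac{LM_g^2\eta^2}{2s_f^2\,(2\mu\eta/C-1)}.\tag{3.12}$$

*Proof.* See Appendix D. ∎

*Remarks.* The first claim in (3.8) implies

$$\min_{t\le T}\|\nabla_t\|^2=o\Big(1\Big/\sum_{t\le T}\eta_t\Big),$$

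which is the almost sure rate known for SGD [10]. Taking $\eta_t=s_f/\sqrt T$ for $t\le T$ and zero afterwards, (3.11) bounds the average of $\mathbb E\|\nabla_t\|^2$ over $l<t\le T$ by $O(1/\sqrt T)$, without convexity.

Theorem 3.4 of [6] gives a nonasymptotic counterpart of (3.12). It assumes strong convexity and the deterministic bound $\|v_t\|\le M_v$, and it has

$$C_1=\max\{1,\ s_f(1+\sqrt\kappa M_v)^{2l}\}$$

in place of $C$. Condition (1.3) already allows $\Lambda=M_v^2$, which gives $C=s_f(1+l\kappa M_v^2)\le C_1$. For $l=10$, $s_f=10^{-2}$, and $M_v=1$, we have $C<6$ while $C_1>10^{16}$. The step size needed to guarantee the $O(1/t)$ rate falls by the same factor.

## 4. Sharpness results

We now construct a family of problems on which both thresholds of Theorem 3.4 are attained. Throughout, $l$ and $c_v$ are arbitrary.

### 4.1. Problem setup

Let the step sizes satisfy Assumption 3, and choose $\mu>0$ with $\mu\gamma_t\le1/2$ for all $t$. Write $\theta=(a,y)\in\mathbb R\times\mathbb R^m$. For a smooth function $\psi:\mathbb R\to\mathbb R$, consider the least squares problem with $N=b=1$, target $0\in\mathbb R^{3m}$, and

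$$h(\theta)=\frac1{\sqrt2}\left(\sqrt\mu\,y^{(i)},\ \cos(\psi(a)y^{(i)}),\ \sin(\psi(a)y^{(i)})\right)_{i=1}^m,\qquad R(\theta)=\log(1+e^{-a}).$$

Up to an additive constant, the objective is

$$F(a,y)=\log(1+e^{-a})+\tfrac\mu2\|y\|^2.\tag{4.1}$$

It is convex, satisfies Assumption 1, and does not depend on $\psi$. At every point with $\psi'(a)=0$, the score is a centered Gaussian with covariance

$$B(\theta)=\operatorname{diag}\left(0,\ (\mu+\psi(a)^2)I_m\right).\tag{4.2}$$

Start at $\theta_1=(0,y_1)$ with $\|y_1\|=1$. Define $a_1=0$ and $a_{t+1}=a_t+\gamma_t/(1+e^{a_t})$. This deterministic sequence increases strictly, and it tends to infinity because $\sum_t\gamma_t=\infty$. Given any numbers $\sigma_t\ge\sigma_0:=\max\{1,\sqrt{\kappa\mu}\}$, we can therefore choose a smooth $\psi$ that is constant near each $a_t$ and satisfies $\kappa_t(\mu+\psi(a_t)^2)=\sigma_t^2$.

By induction, the first coordinate of $\theta_t$ is $a_t$, and the first coordinates of $u_t$ and $d_t$ vanish. From now on we regard $u_t,d_t,H_t,P_t,W_t$ as objects on $\mathbb R^m$. The iteration reduces to

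$$u_t=\sigma_t\omega_t,\qquad d_t=H_tu_t,\qquad y_{t+1}=(I-\mu\gamma_tP_t)y_t,\tag{4.3}$$

where the $\omega_t$ are independent standard Gaussian vectors.

The norm $\|y_t\|$ is nonincreasing, so Assumption 2 holds with $M_F=0$ and $M_g^2=1+\mu^2$. On $\mathbb R^m$, the matrix $G_t$ is a multiple of the identity with trace less than 1. Thus

$$\rho_t(k)\le k/m,\qquad\lambda_1[B(\theta_t)]=\lambda_m[B(\theta_t)].\tag{4.4}$$

Finally, $\|y_{t+1}\|\ge(1-\mu\gamma_t\|P_t\|)\|y_t\|$ and $\|\nabla_t\|\ge\mu\|y_t\|$. Hence

$$\sum\nolimits_t\gamma_t\|P_t\|<\infty\quad\Longrightarrow\quad\inf\nolimits_t\|\nabla_t\|>0.\tag{4.5}$$

### 4.2. Optimality of the two thresholds

When the amplitudes $\sigma_t$ grow quickly, the preconditioner nearly annihilates $W_t$.

**Lemma 4.1.** *There is a deterministic sequence $\sigma_0\le\sigma_1\le\sigma_2\le\cdots$ such that, almost surely, for all large $t$,*

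$$\dim W_t=\min\{m,l\}\qquad\text{and}\qquad\|H_t\Pi_{W_t}\|\le4^{-t}.$$

*Proof.* See Appendix E. ∎

**Theorem 4.2.** *Consider the problem of subsection 4.1 with the amplitudes of Lemma 4.1.*

(a) *If $m\le l$, then $\inf_t\|\nabla F(\theta_t)\|>0$ with probability 1.*

(b) *If $m=l+1$, the same conclusion holds for the step sizes given by $\eta_t=1/t$ when $l+1$ divides $t$, and $\eta_t=1/t^2$ otherwise.*

(c) *If $m\ge l+2$, or if $m=l+1$ and $\{\eta_t\}$ is nonincreasing, then $\nabla F(\theta_t)\to0$ with probability 1. This happens although $\sum_t\gamma_t\lambda_{\min}[P_t]<\infty$ with probability 1.*

By (4.4), part (b) shows that $k=l+1$ cannot be replaced by $l$ in Theorem 3.4 or Corollary 3.6. Part (a) with $m=l$ shows that $k=l$ cannot be replaced by $l-1$ for any admissible step size sequence. In particular, (1.3) cannot simply be deleted for least squares.

*Proof.* In case (a), eventually $W_t=\mathbb R^m$ and $\|P_t\|\le16^{-t}$, so (4.5) applies. In case (c), convergence follows from (4.4) and Theorem 3.4, while Lemma 4.1 gives $\lambda_{\min}[P_t]\le16^{-t}$ for large $t$.

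For (b), we first show that QNG asymptotically becomes cyclic coordinate descent in a random orthonormal basis. Choose an $\mathcal F_t$-measurable unit vector $\nu_t\perp W_t$. Then $\nu_t^T\omega_t$ is standard normal. By the Borel–Cantelli lemma, almost surely $|\nu_t^T\omega_t|\ge t^{-2}$ and $\|\omega_t\|\le t$ for all large $t$. Fix a sample path with these properties and those of Lemma 4.1, and take $t$ large.

Put $e_t=d_t/\|d_t\|$. By Lemma 3.1(a),

$$\Pi_{W_t}d_t=\sigma_tH_t\Pi_{W_t}\omega_t,\qquad\nu_t^Td_t=\sigma_t\nu_t^T\omega_t.$$

Hence

$$\|\Pi_{W_t}e_t\|\le t^34^{-t}\le2^{-t}.\tag{4.6}$$

Since $W_t^\perp=\mathbb R\nu_t$, we obtain $\|e_te_t^T-\nu_t\nu_t^T\|\le2^{-t}$. Also $\|P_t-\nu_t\nu_t^T\|\le16^{-t}$. Thus $\|P_t-e_te_t^T\|\le2^{1-t}$.

Consider the square matrix $Z_t=[e_t,\dots,e_{t+l}]$. By (4.6), the off-diagonal entries of $Z_t^TZ_t$ are at most $2^{-t}$ in absolute value. Therefore

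$$\|Z_tZ_t^T-I\|=\|Z_t^TZ_t-I\|\le l2^{-t}.$$

Comparing $t$ with $t+1$ gives

$$\|e_{t+l+1}e_{t+l+1}^T-e_te_t^T\|=\|Z_{t+1}Z_{t+1}^T-Z_tZ_t^T\|\le l2^{1-t}.$$

Along the multiples of $l+1$, the matrices $P_t$ thus converge to a rank-one projector with error $O(2^{-t})$. Since $m\ge2$, the kernel of this projector contains a unit vector $w$. The step sizes at all other times are summable, so $\sum_t\gamma_t\|P_tw\|<\infty$.

Now put

$$\Phi_t=(I-\mu\gamma_{t-1}P_{t-1})\cdots(I-\mu\gamma_1P_1),\qquad\mathcal N=\{y\in\mathbb R^m:\Phi_ty\to0\}.$$

Each factor is invertible and has norm at most 1. Choose $T$ with $\mu\sum_{t\ge T}\gamma_t\|P_tw\|\le1/2$, and let $y=\Phi_T^{-1}w$. For $t\ge T$ we have $\|\Phi_ty\|\le1$ and

$$w^T\Phi_ty=1-\mu\sum_{j=T}^{t-1}\gamma_j(P_jw)^T\Phi_jy\ge\tfrac12.$$

So $\mathcal N$ is almost surely a proper subspace of $\mathbb R^m$.

The matrices $\Phi_t$ are functions of the $\omega_j$ alone. Replacing every $\omega_j$ by $O\omega_j$, for a fixed orthogonal matrix $O$, preserves their joint law and replaces $\Phi_t$ by $O\Phi_tO^T$. Hence $\mathbb P[y\in\mathcal N]$ is the same for all unit vectors $y$. A proper subspace meets the sphere in a set of measure zero, so Fubini's theorem shows that this probability is zero. Thus $y_t=\Phi_ty_1$ almost surely does not tend to zero. Since $\|y_t\|$ is nonincreasing, (b) follows. ∎

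### 4.3. Failure under slow growth

The amplitudes of Lemma 4.1 may grow very fast. When the Fisher has low rank, arbitrarily slow growth can already prevent convergence.

**Proposition 4.3.** *Let $\varphi(t)>0$ increase to infinity. There are nonincreasing step sizes satisfying Assumption 3 and a problem as in subsection 4.1, with $m=1$, such that $\mathbb E_t\|v_t\|^2=O(\varphi(t))$ and $\inf_t\|\nabla F(\theta_t)\|>0$ with probability 1.*

*Proof.* Our step sizes will be at most 1, so we fix $\mu=s_f/2$. All $D_j$ and $P_t$ are now scalars in $(0,1]$. For $t>l$, let

$$X_t=\omega_t^2\Big/\Big(1+\sum_{j=t-l}^{t-1}\omega_j^2\Big).$$

This variable is almost surely positive, and its law does not depend on $t$. Suppose that $\sigma_t\ge\Theta\sigma_j$ for $t-l\le j<t$. Then (3.2) and $\sigma_j\ge1$ give $d_t^2=\sigma_t^2P_t\omega_t^2\ge\Theta^2X_t$, and so

$$P_{t+1}\le D_t^2\le(1+\Theta^2X_t)^{-1}.\tag{4.7}$$

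By dominated convergence, choose $\Theta_i\ge1$ with $\mathbb E[(1+\Theta_i^2X_t)^{-1}]\le2^{-i}$. Then choose times $l<t_1<t_2<\cdots$ such that the lengths $n_i=t_{i+1}-t_i$ are nondecreasing, $l2^i$ divides $n_i$, and $\varphi(t_i)\ge\Theta_i^{l2^{i+1}}$.

Set $\sigma_t=\sigma_0$ for $t<t_1$ and $\eta_t=1$ for $t\le t_1$. On the block $t_i\le t<t_{i+1}$, set $\eta_{t+1}=1/(in_i)$ and let $\sigma_t$ run repeatedly through the cycle

$$\sigma_0\Theta_i,\ \sigma_0\Theta_i^2,\ \dots,\ \sigma_0\Theta_i^{l2^i}.$$

These step sizes are nonincreasing and satisfy Assumption 3. Moreover, $\mathbb E_t\|v_t\|^2=\sigma_t^2/\kappa_t=O(\varphi(t))$.

Inequality (4.7) applies with $\Theta=\Theta_i$ except at the first $l$ positions of each cycle. These positions form a fraction $2^{-i}$ of the block, and there we use $P_{t+1}\le1$. Hence the sum of $\eta_{t+1}\mathbb E[P_{t+1}]$ over block $i$ is at most $2^{1-i}$. It follows that $\sum_t\gamma_tP_t<\infty$ almost surely, and (4.5) finishes the proof. ∎

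## 5. Related work

The algorithm and the statement we strengthen are due to He et al. [6], who also proved the upper bound $P_t\preceq I$ and noted that their Fisher approximation is a multiple of the identity plus a positive semidefinite correction. Hao, Cao, and Mou [5] observed that this correction has rank at most $2l$. They proposed a variant based on truncated eigendecompositions and showed that its best gradient norm tends to zero, assuming deterministically bounded scores. We know of no earlier convergence result for QNG that dispenses with (1.3).

Analyses of stochastic quasi-Newton and natural gradient methods commonly use uniform two-sided spectral bounds [13, 14]. Patel [11] proves almost sure convergence of the gradient for matrix step sizes $M_t$ whose condition numbers may grow. His hypotheses include $\sum_t\lambda_{\min}[M_t]=\infty$ and $\lambda_{\max}[M_t]^2/\lambda_{\min}[M_t]\to0$. Leluc and Portier [9] treat random preconditioners and also need the first of these conditions. For QNG, $M_t=\gamma_tP_t$, and Theorem 4.2(c) gives convergent instances on which that series is finite almost surely. Theorem 3.4 therefore cannot be obtained from those results by sharpening the eigenvalue estimates for QNG.

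Lower bounds on averages of nearly singular matrices appear in other settings. Random subspace methods [8] draw a fresh projection whose mean is a multiple of the identity. In adaptive filtering, Guo's conditional excitation condition [4] concerns conditional expectations, over a time window, of normalized matrices like the one defining $G_t$. The form of (3.4) follows that idea. What is new here is that such bounds can be derived for the QNG recursion, in which each stored vector is transformed by its predecessors, and that the dimension needed for them can be determined exactly. Lemma 3.3 and the final step in the proof of Theorem 3.4 are standard [2, 7, 12].

## 6. Concluding remarks

For classification, QNG converges globally under the assumptions ordinarily made for SGD. For general models, it can fail only if, along a subsequence, the scores become large and concentrate near subspaces of dimension $l+1$. This dimension drops to $l$ for nonincreasing step sizes, and neither value can be improved.

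The sharpness is a worst-case statement: we do not claim that $\mathcal A_k$ is necessary for convergence on each individual problem. Our counterexamples use a convex regularizer, and we have not determined whether unregularized least squares has the same thresholds. We have also retained the global Lipschitz assumption on $\nabla F$.

## Appendix A. Proof of Lemma 3.1

Each $D_j$ is symmetric and invertible, has norm at most 1, and differs from $I$ by a multiple of $d_jd_j^T$. For $t-l\le j<t$, it therefore maps $U$ into itself and is the identity on $U^\perp$. The same holds for $H_t$ and $H_t^T$.

For every $w$, the decomposition $H_tw=H_t\Pi_Uw+\Pi_{U^\perp}w$ is thus orthogonal. Taking $U=W_t$ gives the bounds on $P_t$. Taking $w=u_t$ gives $\|\Pi_Ud_t\|\le\|\Pi_Uu_t\|$ and $\Pi_{U^\perp}d_t=\Pi_{U^\perp}u_t$. Then (3.1) follows because $X\mapsto X/(1+X+Y)$ is increasing for $X,Y\ge0$.

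For (b), let $s\le j<s+l$. The factorization $H_j=H_{j,s}H_{s,j-l}$ gives $H_{j,s}^{-1}d_j=H_{s,j-l}u_j$. Since $H_{j+1,s}=D_jH_{j,s}$,

$$\begin{aligned}(H_{j+1,s}^TH_{j+1,s})^{-1}&=H_{j,s}^{-1}(I+d_jd_j^T)H_{j,s}^{-T}\\&=(H_{j,s}^TH_{j,s})^{-1}+H_{s,j-l}u_ju_j^TH_{s,j-l}^T.\end{aligned}$$

Summing over $j$ proves (3.2). The matrix $H_{s,j-l}$ is a product of factors $D_i$ with $i<s$, so it has the stated properties.

## Appendix B. Proof of Lemma 3.2

It suffices to test (3.4) against each vector in a countable dense subset of the unit sphere. Fix such a vector $w$, and put $w_j=H_{j,s}w$ for $s\le j\le s+l$. Then $w_j$ is $\mathcal F_j$-measurable, $\|w_j\|\le1$, and $\|w_{s+l}\|^2=w^TP_{s+l}w$. For $s\le j<s+l$, the Sherman–Morrison formula gives

$$\|w_{j+1}\|^2=\|w_j\|^2-\frac{(d_j^Tw_j)^2}{1+\|d_j\|^2}.\tag{B.1}$$

We estimate the last term in two ways.

First take $U=W_j+\mathbb Rw_j$, which has dimension at most $l+1$. Since $|d_j^Tw_j|\le\|\Pi_Ud_j\|\|w_j\|$, inequalities (3.1) and (3.3) yield

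$$\mathbb E_j\|w_{j+1}\|^2\ge(1-\rho_j(l+1))\|w_j\|^2.\tag{B.2}$$

Next take $U=W_j$, and put

$$a=\frac{\|\Pi_Ud_j\|^2}{1+\|d_j\|^2},\qquad X=\|\Pi_Uw_j\|,\qquad Y=\|\Pi_{U^\perp}w_j\|.$$

Then

$$\begin{aligned}\frac{(d_j^Tw_j)^2}{1+\|d_j\|^2}&\le\left(\sqrt a\,X+\sqrt{1-a}\,Y\right)^2\\&=Y^2+\left(aX^2+2\sqrt{a(1-a)}\,XY-aY^2\right)\\&\le Y^2+\sqrt a\,\|w_j\|^2,\end{aligned}$$

because the quadratic form in parentheses has eigenvalues $\pm\sqrt a$.

Now $w_j-w\in\operatorname{span}\{d_s,\dots,d_{j-1}\}\subset W_j$. Hence $Y^2=\|\Pi_{W_j^\perp}w\|^2\le w^TP_jw$ by Lemma 3.1(a). Also, $\mathbb E_j[\sqrt a]\le\sqrt{\rho_j(l)}$ by (3.1), (3.3), and Jensen's inequality. Substituting into (B.1) gives

$$\mathbb E_j\|w_{j+1}\|^2+w^TP_jw\ge\left(1-\sqrt{\rho_j(l)}\right)\|w_j\|^2.\tag{B.3}$$

For $k\in\{l,l+1\}$, define $Q_j=\|w_j\|^2$ if $\rho_i(k)\le r$ for all $s\le i<j$, and $Q_j=1$ otherwise. Then

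$$Q_s=1,\qquad\mathbb E_s[Q_{s+l}]\le\mathbb E_s[w^TP_{s+l}w]+\pi_s(k).\tag{B.4}$$

On the $\mathcal F_j$-measurable event that $\rho_i(k)\le r$ for all $s\le i\le j$, we have $Q_j=\|w_j\|^2$ and $Q_{j+1}=\|w_{j+1}\|^2$. Off this event, $Q_{j+1}=1\ge Q_j$. Thus (B.2) and (B.3) imply

$$\begin{aligned}\mathbb E_j[Q_{j+1}]&\ge(1-r)Q_j&&\text{if }k=l+1,\\\mathbb E_j[Q_{j+1}]+w^TP_jw&\ge(1-\sqrt r)Q_j&&\text{if }k=l.\end{aligned}$$

Iterating over $j=s,\dots,s+l-1$ gives, respectively,

$$(1-r)^l\le\mathbb E_s[Q_{s+l}],\qquad(1-\sqrt r)^l\le\mathbb E_s[Q_{s+l}]+\sum_{j=s}^{s+l-1}\mathbb E_s[w^TP_jw].$$

Together with (B.4), these are (3.4a) and (3.4b).

## Appendix C. Proof of Lemma 3.3

By Assumption 1 and $\|P_t\|\le1$,

$$\Delta_{t+1}\le\Delta_t-\gamma_t\nabla_t^TP_tg_t+\tfrac L2\gamma_t^2\|g_t\|^2.$$

Conditioning on $\mathcal F_t$ gives (3.5). Put $c_t=M_g^2+M_F\mathbb E[\Delta_t]$. Assumption 2 gives $\mathbb E\|g_t\|^2\le c_t$, and then (3.5) gives $c_{t+1}\le(1+LM_F\gamma_t^2/2)c_t$. Hence $c_t\le M^2$ for all $t$.

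Taking expectations in (3.5) and summing proves (3.6). Finally, $\|\nabla_j-\nabla_s\|\le L\sum_{i=s}^{s+l-1}\gamma_i\|g_i\|$, and the Cauchy–Schwarz inequality gives (3.7).

## Appendix D. Proof of Theorem 3.7

Put $\delta=s_f/C\le1$. We claim that $\mathbb E_s[P_{s+l}]\succeq\delta I$ for all $s\ge1$. In the first case of the theorem this is (3.4a).

In the second case, the matrices $H_{s,j-l}$ in (3.2) are $\mathcal F_s$-measurable and have norm at most 1. Therefore

$$\mathbb E_s[P_{s+l}^{-1}]\preceq(1+l\kappa\Lambda)I=\delta^{-1}I.$$

For a unit vector $w$, we have $w^TP_{s+l}w\ge1/(w^TP_{s+l}^{-1}w)$. The claim follows from Jensen's inequality.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $t=s+l$. The claim and (3.7) give

$$\sqrt\delta\,\|\nabla_t\|_{L^2}\le\|H_t\nabla_s\|_{L^2}+\sqrt{\beta_s}\le\|H_t\nabla_t\|_{L^2}+2\sqrt{\beta_s}.$$

For $\epsilon\in(0,1)$, the inequality $(X+Y)^2\le X^2/(1-\epsilon)+Y^2/\epsilon$ then yields

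$$(1-\epsilon)\delta\,\mathbb E\|\nabla_t\|^2\le\mathbb E[\nabla_t^TP_t\nabla_t]+\frac{4(1-\epsilon)}\epsilon\beta_{t-l}.\tag{D.1}$$

Take $\epsilon=1/2$, multiply by $\gamma_t$, and sum over $t>l$. Since $\delta\gamma_t=\eta_t/C$, Lemma 3.3 gives (3.11).

For (3.12), note that $\gamma_t\beta_{t-l}=O(t^{-3})$. Combining (3.5), (D.1), Assumption 2, and $\|\nabla_t\|^2\ge2\mu\Delta_t$ gives

$$\mathbb E[\Delta_{t+1}]\le\left(1-\frac{2\mu(1-\epsilon)\eta_t}C+\frac L2M_F\gamma_t^2\right)\mathbb E[\Delta_t]+\frac L2M_g^2\gamma_t^2+O(t^{-3}).$$

Fix $1<c<2\mu\eta/C$ and $c'>LM_g^2\eta^2/(2s_f^2)$. If $\epsilon$ is small enough, then for all large $t$,

$$\mathbb E[\Delta_{t+1}]\le(1-c/t)\mathbb E[\Delta_t]+c'/t^2.$$

By Chung's lemma [3], such a recursion with $c>1$ implies $\limsup_t t\,\mathbb E[\Delta_t]\le c'/(c-1)$. Letting $c\uparrow2\mu\eta/C$ and $c'\downarrow LM_g^2\eta^2/(2s_f^2)$ proves (3.12).
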